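# ON THE CRITICAL RADIUS OF LOCAL PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

### Abstract

Let data be uniformly distributed on the part of a smooth $k$-dimensional submanifold of $\mathbb R^d$ lying within distance $r$ of one of its points. If $r$ is at most $\kappa$ times the reach, with $\kappa<\sqrt3-1$, every eigenvalue of the covariance matrix is $O(r^2/k)$, uniformly in $k$, $d$ and the manifold. This follows from a Poincaré inequality whose constant is asymptotically exact as $k\to\infty$ with $d\ge2k$. The number $\sqrt3-1$ cannot be improved. For every larger $\kappa$ and all large $k$, there is an example in $\mathbb R^{2k}$ whose $k$th and $(k+1)$st eigenvalues coincide and one of whose first two principal axes is normal to the manifold.

## 1. *Introduction*

Local principal component analysis (PCA) reads the geometry of a manifold from the covariance matrix of the data in a ball. Let $\sigma_1\ge\cdots\ge\sigma_d$ be its eigenvalues. On a flat $k$-dimensional disk of radius $r$, the first $k$ of them equal $r^2/(k+2)$ and the others vanish. On a curved manifold the pattern survives if the ball is small enough. Since the number of observations in the ball behaves like $r^k$, it matters a great deal how small that is.

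Oue (1996) has expanded the eigensystem in the diameter $\delta=2r$. If $K$ is the largest curvature, the leading term of his bound on $\sigma_{k+1}$ is $\sqrt{2k(d-k)}\,K\delta^3$, and his bound on the tilt of an eigenvector is of order $kK\delta$ for uniform data. Later guarantees also ask the ball to shrink with the dimension. Tyagi, Vural and Frossard (2013) sample from a cube of width $O(d^{-1/2}k^{-1}K^{-1})$. Lim, Oberhauser and Nanda (2021), who allow noise and nonuniform densities, take $r$ of order $k^{-5/2}$ relative to the reach. The rates of Aamari and Levrard (2019) and the expansions of Álvarez-Vizoso, Kirby and Peterson (2018) treat $k$ as fixed. Little, Maggioni and Rosasco (2017) work with bounds of the form $r^2/k$ and $r^4/k$, which enter their theory as hypotheses.

This paper determines the range of radii in which such bounds follow from the reach alone. Let $\kappa$ be the ratio of $r$ to the reach, and put

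$$\Gamma(\kappa)=\frac{4-8\kappa^2+\kappa^4}{4-\kappa^2},\qquad \kappa_*=\sqrt3-1,$$

so that $\kappa_*$ is the first positive zero of $\Gamma$. For uniform data in a ball centered on the manifold and fixed $\kappa<\kappa_*$, Theorem 1 gives

$$\sigma_1\le\frac{(1+o(1))\,r^2}{k\,\Gamma(\kappa)},\qquad \sigma_{k+1}\le\frac{(1+o(1))\,\kappa^2r^2}{k\,\Gamma(\kappa)}\qquad(k\to\infty),$$

whatever $d$ is. Theorem 2 shows that the first bound is sharp within a factor of two, that the underlying Poincaré constant is asymptotically exact, and that local PCA can break down as soon as $\kappa>\kappa_*$.

The proof starts from Bochner's formula, as in Lichnerowicz (1958); see Kolesnikov and Milman (2017) for this method on domains with boundary. The pointwise curvature bound, however, stops being positive at $\kappa=1/\sqrt2$. To go further, I use the fact that the manifold passes through the center of the ball, which limits the curvature far from the center on average. This step was suggested by the scalar curvature comparison of Llarull (1998), although his theorem is not used.

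## 2. *Covariance Matrix on a Ball of Fixed Size*

Let $M$ be a $k$-dimensional $C^\infty$-submanifold of $\mathbb R^d$ without boundary, closed as a subset, with $1\le k<d$. Its tangent space at $p$ is $T(p)$. Fix $x_0\in M$, and let $P_0$ be the normalized volume on $M_r=\{p\in M:|p-x_0|\le r\}$. Let $\Sigma$ be the covariance matrix of $Y\sim P_0$, with eigenvalues $\sigma_1\ge\cdots\ge\sigma_d$. We denote by $\lambda$ the largest number such that

$$\lambda\operatorname{Var}u(Y)\le E|\nabla u(Y)|^2\tag{1}$$

for all smooth functions $u$ on $M$. The letter $C$ stands for absolute constants, which may change from line to line.

### 2.1 Submanifolds of Positive Reach

By Federer (1959, Theorem 4.18), $M$ has *reach* at least $R$ if and only if

$$\operatorname{dist}(p'-p,T(p))\le|p'-p|^2/(2R)\qquad(p,p'\in M).\tag{2}$$

We assume (2) and set $\kappa=r/R$. The second fundamental form $B$ then satisfies $|B(u,v)|\le|u||v|/R$.

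We use two results of Boissonnat, Lieutier and Wintraecken (2019). The intersection of $M$ with a ball of radius less than $R$ is geodesically convex, and hence connected. Also, the largest principal angle between $T(p)$ and $T(p')$ satisfies $\sin(\angle/2)\le|p-p'|/(2R)$.

Until the statement of Theorem 1, we take $R=1$, $x_0=0$ and $0<r\le\kappa_*$, and write

$$e=r^2/2\le2-\sqrt3,\qquad c=1-e,\qquad s=\sqrt{1-c^2}=\sqrt{e(2-e)}.$$

Let $Q$ be the orthogonal projection onto $T(0)^\perp$. For $p\in M$ with $|p|=r$, let $h=Qp$ and let $z$ be the component of $p$ in $T(p)^\perp$. The cosine of the angle between $T(p)$ and $T(0)$ is at least $c$. Thus, for every $J\in T(p)^\perp$,

$$|h|\le e,\qquad|z|\le e,\qquad|QJ|\ge c|J|.\tag{3}$$

We need one more inequality, an analogue of the two-point condition of Wells (1973) for functions with Lipschitz gradient:

$$\big|QJ-|J|h\big|\ge c|J|+\langle J,p\rangle.\tag{4}$$

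To prove it, assume $|J|=1$ and put $o=p-J$. By (2), $|p'-o|\ge1$ for all $p'\in M$. Let $f(p')=|p'-o|^2/2$, and let $\zeta$ be the length of the normal component of $p'-o$, so that $\zeta^2=2f-|\nabla f|^2$. The flow line of $-\nabla f$ starting at $0$ stays in a compact set, and along it

$$\dot f=-|\nabla f|^2,\qquad(\zeta^2)^{\cdot}=2\langle p'-o,B(\nabla f,\nabla f)\rangle\le2\zeta|\nabla f|^2.$$

Hence $f+\zeta$ does not increase. Since $\nabla f\to0$ along a sequence of times, the limit of $f+\zeta$ is at least $3/2$. Therefore $|o|^2/2+|Qo|\ge3/2$, which is (4).

### 2.2 Lifting the Neighborhood to a Sphere

We remove the boundary of $M_r$ by the device of Archimedes. The product $M'=M\times\mathbb R^2$ also has reach at least one. From now on $B$, $Q$, $h$ and $z$ refer to $M'$, so (3) and (4) hold at every point of

$$L=\{p\in M':|p|=r\}.$$

Write $p=z+\rho\nu$, where $\nu$ is a unit tangent vector of $M'$ and $s\le\rho\le r$. As $\rho>0$, the set $L$ is a compact manifold of dimension $n=k+1$. It is connected, because it projects onto $M_r$ with connected fibers.

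For a function $u$ on $M$, the coarea formula gives

$$\int_L\frac u\rho=\frac d{dt}\bigg|_{t=e}\int_M\pi(2t-|p|^2)_+\,u=2\pi\int_{M_r}u.\tag{5}$$

So the probability measure on $L$ with density proportional to $1/\rho$ projects to $P_0$. Gradients on $L$ are no longer than those on $M$. Consequently $\lambda\ge\lambda'$, where $\lambda'$ is the first positive eigenvalue of $-\rho\operatorname{div}(\rho^{-1}\nabla\,\cdot\,)$ on $L$. Also, $d\rho(v)=\langle z,B(\nu,v)\rangle$ for $v$ tangent to $L$, whence

$$|\nabla\log\rho|\le e/s\le1.\tag{6}$$

## 3. *Bounds for the Eigensystem*

In this section, derivatives and integrals are taken on $L$ with its Riemannian volume.

### 3.1 Curvatures of the Lifted Neighborhood

The second fundamental form of $L$ in $\mathbb R^{d+2}$ is

$$\tilde B(u,v)=B(u,v)-\rho^{-1}\{\langle u,v\rangle+\langle z,B(u,v)\rangle\}\nu.\tag{7}$$

Its operator norm is at most $\tilde K=\sqrt{1+2r^2}/s\le2/r$. For an orthonormal tangent basis $u_1,\dots,u_n$ of $L$, define

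$$H=\frac1n\sum_iB(u_i,u_i),\qquad\beta=\frac{1+\langle z,H\rangle}{\rho^2},\qquad J=H+\beta z,\qquad j=|J|.$$

Then $J$ is normal to $M'$, and $n^{-1}\Delta p=H-\beta\rho\nu=J-\beta p$. The number $m=\langle J,p\rangle=\langle J,z\rangle$ satisfies

$$m=2e\beta-1,\qquad|m|\le ej,\qquad j^2-\beta m=\langle J,H\rangle\le j|H|.\tag{8}$$

The function $(1-\zeta)/(2e-\zeta^2)$ decreases on $[0,e]$. Together with $j\le1+e\beta$ and $c^2>1/2$, this gives

$$\beta_*:=c/s^2\le\beta\le2/r^2,\qquad\beta-j\ge c\beta_*-1>0.\tag{9}$$

For a unit tangent vector $v$ of $L$, put

$$q_v=\frac1n\sum_i|B(v,u_i)|^2,\qquad q=\frac1{n^2}\sum_{i,l}|B(u_i,u_l)|^2.$$

The Gauss equation reads $\operatorname{Ric}(v,v)=n\{\beta+\langle J,B(v,v)\rangle\}-\sum_i|\tilde B(v,u_i)|^2$. Hence

$$n(\beta-j-q_v)-C/r^2\le\operatorname{Ric}(v,v)\le n\min\{\beta+j,\tilde K^2\}.\tag{10}$$

We bound $q_v$ and $q$ together by averaging over directions, as in Petrunin (2024). Let $V$ be a Gaussian tangent vector with mean $\sqrt{c/2}\,v$ and covariance $I/n$. The inequality $E|B(V,V)|^2\le E|V|^4$ gives

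$$\big|H+\tfrac c2B(v,v)\big|^2+2cq_v+2q\le(1+c/2)^2+4/n.$$

Set

$$\eta=1-\max\{|H|,c/2\},\qquad g=\eta(1+e-\eta)/2.$$

The first term on the left is at least $(1-\eta-c/2)^2$, so

$$cq_v+q\le c+g+2/n.\tag{11}$$

Now we bring in the center of the ball. For a function $u$, let $Z_u=\Delta u\,\nabla u-\nabla_{\nabla u}\nabla u$. Bochner's formula states that

$$\operatorname{div}Z_u=(\Delta u)^2-|\nabla^2u|^2-\operatorname{Ric}(\nabla u,\nabla u).\tag{12}$$

Let $h_a$ be orthonormal coordinates of $h$, and put

$$Z=\sum_aZ_{h_a},\qquad\theta=\frac1n\sum_a|\nabla h_a|^2,\qquad D=|QJ-\beta h|^2-(\beta+j)\theta.$$

Since $\langle Z,v\rangle=\langle Q\Delta p,v\rangle-\sum_i\langle Q\tilde B(v,u_i),u_i\rangle$, we have $|Z|\le4n/r$. By (7), $\sum_a|\nabla^2h_a|^2\le n^2q+Cn/r^2$. Summing (12) over $a$ and using (10), we obtain

$$\operatorname{div}Z\ge n^2(D-q)-Cn/r^2.\tag{13}$$

Next let $w=|h|^2/2$. Its Laplacian is given by

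$$n^{-1}\Delta w=\langle J,h\rangle-\beta|h|^2+\theta.\tag{14}$$

As $cj+m\ge0$, (3) and (4) yield two lower bounds,

$$|QJ|^2\ge c^2j^2,\qquad|QJ|^2\ge(cj+m)^2+2j\langle J,h\rangle-j^2|h|^2.$$

Combine them with weights $1-t$ and $t$, where

$$t=\min\{1,(\beta-j)/(2j)\}\qquad(t=1\text{ if }j=0).$$

Insert the result in $D$ and eliminate $\langle J,h\rangle$ by (14). The coefficient of $\theta$ is then $\beta-j-2tj\ge0$, and that of $|h|^2$ is $-(1-t)\beta^2-t(\beta-j)^2$. Since $|h|\le e$,

$$D\ge(1-t)D_0+tD_1-2\beta|\Delta w|/n,\tag{15}$$

where

$$D_0=c^2j^2-e^2\beta^2,\qquad D_1=(cj+m)^2-e^2(\beta-j)^2.$$

### 3.2 An Elementary Inequality

Let $j_*=1/(2-e)$, $x=\beta-\beta_*\ge0$ and $y=j-j_*$. We shall prove that

$$F:=c(x-y)+(1-t)D_0+tD_1\ge g.\tag{16}$$

All decimal bounds below use only $0<e\le2-\sqrt3<0.268$. Put

$$\ell=\frac{(2-3e)x-ey}{2-e}.$$

Since $m=e(2x-j_*)$ and $|H|\le1-\eta$, the relations (8) give

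$$x\le j_*+y/2,\qquad\ell\ge(j_*+y)\eta+y^2-2ex^2.\tag{17}$$

In particular $\ell\ge0$: otherwise $y>4x$, and the last right-hand side would be positive. Direct expansion shows that

$$c(x-y)+D_0=c\ell+c^2y^2-e^2x^2,\qquad D_1-D_0=2js^2\ell+e^2(2x+y)^2.$$

Using $s^2(\beta_*-j_*)=1-2e$, and dropping the last square when $t<1$, we find

$$F\ge(2-3e)\ell+(cy-ex)^2+e^2y^2+e(2-5e)x^2\qquad\text{if }t<1,\tag{18}$$

$$F=(1+e)\ell+(y+ex)\{(1-2e)y+3ex\}\qquad\text{if }t=1.\tag{19}$$

We first note that $F\ge\ell$. This is clear except in (19) with $y<0$. In that case $x\le0.58$ and $\ell\ge0.69x$, so the product in (19) is at least

$$-e^2(1+e)^2x^2/(1-2e)\ge-0.54\,ex\ge-e\ell.$$

We may therefore assume $\ell<g$. Then $\eta>0$ and

$$x\le\frac{(2-e)g+ey}{2-3e}\le0.92\,\eta+\max\{y,0\}.\tag{20}$$

Let $\mu=(1+e)(2-e)/2\in[1,1.1]$, which is at most the coefficient of $\ell$ in both (18) and (19). By (17),

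$$\mu\ell-g\ge\eta^2/2+\mu y\eta+\mu y^2-2\mu ex^2.\tag{21}$$

There are three cases.

1. Suppose $y\ge0$. By (20), the first three terms on the right of (21) add up to at least $x^2/2$. The remaining multiple of $x^2$ in $F-g$ is at least $-e^2(6-e)x^2$ under (18), and at least $-e(2-2e-e^2)x^2$ under (19). Both are at least $-x^2/2$.

2. Suppose $y<0$ and $t<1$. Then $(cy-ex)^2\ge c^2y^2+e^2x^2$. By (18), (20) and (21),
$$F-g\ge\eta^2/2-1.1|y|\eta+1.6y^2-0.34x^2\ge0.21\eta^2-1.1|y|\eta+1.6y^2\ge0.$$

3. Suppose $y<0$ and $t=1$. Substitute (17) in (19) and put $y'=y+ex$. This gives
$$F-g\ge\frac{\eta^2}2+(1+e)y'\eta+(2-e)y'^2+e(1+e)\Big\{\frac\eta{2(2-e)}-x\eta-(2-e)x^2\Big\}.$$
Minimize over $y'$ and put $\xi=(2-e)x/\eta$. Since $(3-4e-e^2)/\{4e(1+e)\}\ge1.36$,
$$F-g\ge\frac{e(1+e)\eta}{2-e}\Big\{\frac12-\eta(\xi^2+\xi-1.36)\Big\}.$$
This is positive if $\xi\le0.76$. Otherwise we use the first bound in (20), which gives $\xi\le2.51g/\eta\le1.6-1.25\eta$. Hence
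$$\eta(\xi^2+\xi-1.36)\le0.8(1.6-\xi)(\xi-0.76)(\xi+1.76)\le0.8\cdot0.42^2\cdot3.36<\tfrac12.$$

This proves (16).

### 3.3 The Poincaré Inequality and the Eigenvalues

Observe that $\beta_*-j_*-1=\Gamma(r)/r^2$. From (11), (15) and (16),

$$c(\beta-j-q_v)+D-q\ge c\,\Gamma(r)/r^2-(2+2\beta|\Delta w|)/n.$$

With (10) and (13), this becomes

$$\operatorname{Ric}(v,v)\ge\frac{n\Gamma(r)}{r^2}-\frac{\operatorname{div}Z}{cn}-\frac C{r^2}(1+|\Delta w|).\tag{22}$$

The last two terms need not be small at a given point, but they are small after integration.

Let $W$ be a vector field with $\int|W|^2=1$, and put $A^2=\int|\nabla W|^2$ and $I^2=\int|W|^2(\Delta w)^2$. We have $|\nabla w|\le r$, and the operator norm of $\nabla^2w$ is at most $1+e\tilde K\le2$. Multiplying (12) for $u=w$ by $|W|^2$ and integrating by parts, we get

$$I^2\le8n+2rA(I+2).$$

Thus $\int|W|^2|\Delta w|\le I\le C(\sqrt n+rA)$. Also, $\big|\int|W|^2\operatorname{div}Z\big|\le8nA/r$. It follows from (22) that

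$$r^2\int\{|\nabla W|^2+\operatorname{Ric}(W,W)\}\ge n\Gamma(r)+r^2A^2-C(\sqrt n+rA)\ge k\Gamma(r)-C\sqrt k.\tag{23}$$

By the integrated Bochner formula, the integral on the left equals $\int\{(\operatorname{div}W)^2+|dW^\flat|^2\}$, where $W^\flat$ is the one-form dual to $W$.

We absorb the weight $1/\rho$ by the conjugation of Witten (1982). Let $u$ be an eigenfunction for $\lambda'$, scaled so that $W=\rho^{-1/2}\nabla u$ has $\int|W|^2=1$. Then $\int u^2/\rho=1/\lambda'$ and

$$\operatorname{div}W=-\lambda'\rho^{-1/2}u+\tfrac12\langle\nabla\log\rho,W\rangle,\qquad dW^\flat=-\tfrac12\,d\log\rho\wedge W^\flat.$$

By (6), the integral in (23) is at most $(\sqrt{\lambda'}+1/2)^2$. Therefore $r^2\lambda'\ge k\Gamma(r)-C\sqrt k$. Indeed, this is immediate if $r^2\lambda'\ge k$, and otherwise $r^2\sqrt{\lambda'}\le\sqrt k$.

Applying (1) to linear functions gives $a^\top\Sigma a\le1/\lambda$ for all unit vectors $a$. If $a\in T(0)^\perp$, the tangential component of $a$ has length at most $s\le r$ on $M_r$, so $a^\top\Sigma a\le r^2/\lambda$. This bounds $\sigma_{k+1}$ by the min-max principle. It also bounds the tilt, because $a^\top\Sigma a$ is at least $\sigma_k$ times the squared projection of $a$ on the first $k$ eigenvectors.

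It remains to bound $\sigma_k$ from below. Let $a\in T(0)$ be a unit vector, let $u=\langle a,p\rangle$, and let $\|\cdot\|$ be the $L^2$ norm for the normalized volume of $L$. Integration of (12) gives $\|\Delta u\|^2\le n\tilde K^2$. Moreover,

$$\beta\rho\langle a,\nu\rangle=\langle a,H\rangle-\Delta u/n,\qquad\beta\rho\ge c/s,\qquad|\langle a,H\rangle|\le s.$$

Hence $\|\langle a,\nu\rangle\|\le s^2/c+C/\sqrt n$, and

$$\|\nabla u\|^2\ge c^2-\|\langle a,\nu\rangle\|^2\ge2-c^{-2}-C/\sqrt n.$$

By the Cauchy–Schwarz inequality, the variance of $u$ under the normalized volume is at least $\|\nabla u\|^4/\|\Delta u\|^2$. Passing to the probability measure of (5) costs at most a factor $s/r$. On restoring the scale, we have proved the following.

**Theorem 1.** *Let $M$ have reach at least $R$, let $P_0$ be uniform on $M_r$ with center $x_0\in M$, and let $0<\kappa=r/R\le\sqrt3-1$. Let $\alpha$ be the largest principal angle between $T(x_0)$ and the span of the first $k$ eigenvectors of $\Sigma$. Then, with an absolute constant $C$,*

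$$r^2\lambda\ge k\,\Gamma(\kappa)-C\sqrt k,$$

$$\sigma_1\le\frac1\lambda,\qquad\sigma_{k+1}\le\frac{\kappa^2}\lambda,\qquad\sin^2\alpha\le\frac{\kappa^2}{\lambda\sigma_k},\qquad\frac{k\sigma_k}{r^2}\ge\gamma(\kappa)-\frac C{\sqrt k},$$

*where*

$$\gamma(\kappa)=\frac{(1-\kappa^2/4)^{3/2}\,\{2-(1-\kappa^2/2)^{-2}\}^2}{1+2\kappa^2}>0.$$

## 4. *Examples near the Critical Radius*

Consider

$$M_k=\{(\omega\cosh\phi,\ \omega\sinh\phi):\omega\in S^{k-1},\ \phi\in\mathbb R\}\subset\mathbb R^{2k},$$

which is a rotated copy of the graph of an inversion of $\mathbb R^k$. Let $\mathbf e_1,\dots,\mathbf e_k$ be the canonical basis. At $p=(\mathbf e_1\cosh\phi,\mathbf e_1\sinh\phi)$, the normal space has the orthogonal basis

$$(\mathbf e_1\cosh\phi,-\mathbf e_1\sinh\phi),\qquad(\mathbf e_i\sinh\phi,-\mathbf e_i\cosh\phi)\quad(i\ge2).$$

If $p'$ has parameters $(\omega,\phi')$, it follows that

$$\operatorname{dist}(p'-p,T(p))=\frac{\cosh(\phi-\phi')-\omega_1}{\sqrt{\cosh2\phi}},\qquad|p'-p|^2=2\cosh(\phi+\phi')\{\cosh(\phi-\phi')-\omega_1\}.$$

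By (2) and rotational symmetry, $M_k$ has reach one.

More generally, consider the manifold of points $(\sqrt{A(t^2)}\,\omega,\ t\omega)$, $t\in\mathbb R$, with $A(0)=1$, and take $x_0=(\mathbf e_1,0)$. The manifold $M_k$ corresponds to $A(S)=1+S$. With $S=t^2$, the neighborhood is given by $\omega_1\ge b$, where

$$b=\frac{A+S+1-r^2}{2\sqrt A}.$$

Put $\Psi(A,S)=(A+S)(1-b^2)$ and $U=(1-\omega_1^2)/(1-b^2)\in[0,1]$. The volume element is $v(t)(A+S)^{(k-1)/2}dt\,d\omega$, where $v\ge1$ is the speed of the plane curve $(\sqrt{A(t^2)},t)$. Hence, under $P_0$, the density of $(t,U)$ is proportional to

$$\frac{v(t)}{\omega_1}\ \Psi(A(t^2),t^2)_+^{(k-1)/2}\ U^{(k-3)/2}.\tag{24}$$

In our examples $b\ge1/2$, so the first factor is continuous, bounded above and below, and independent of $k$. In particular $U\to1$ in probability as $k\to\infty$.

For $M_k$,

$$\Psi(1+S,S)=(1+2S)\Big\{r^2-S-\frac{r^4}{4(1+S)}\Big\}.\tag{25}$$

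Its logarithm is strictly concave where it is defined, with derivative $-\Gamma(r)/r^2$ at $S=0$.

Let $r<\kappa_*$. By concavity and dominated convergence in (24), $\sqrt k\,t$ converges in distribution, and with its second moment, to $N(0,r^2/\Gamma(r))$. Since $|\nabla t|\le1$, taking $u=t$ in (1) gives $\limsup r^2\lambda/k\le\Gamma(r)$. The coordinate $t\omega_1$ has mean zero, and $\omega_1^2\to(1-r^2/2)^2>1/2$. Hence $\liminf k\sigma_1/r^2\ge1/(2\Gamma(r))$.

Now let $r=\kappa_*$. Then (25) has derivative zero at $S=0$, and this is its unique maximum on $S\ge0$. We turn the maximum into a plateau. Since $\partial_A\Psi(1,0)=r^2/2>0$, the equation $\Psi(A_0(S),S)=\Psi(1,0)$ has a smooth solution near $S=0$, with

$$0\le A_0(S)-1-S=O(S^2).$$

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. For small $\epsilon>0$, set

$$A(S)=1+S+\chi(S/\epsilon)\{A_0(S)-1-S\}.$$

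Then $\Psi(A(S),S)\le\Psi(1,0)$ for all $S\ge0$, with equality on $[0,\epsilon]$.

The new manifold is the image of $M_k$ under the map

$$\Phi(u_1,u_2)=\big(u_1+\chi(|u_1|^2/2)\,\psi(|u_2|^2)\,u_1,\ u_2\big),\qquad\psi(S)=\sqrt{A(S)/(1+S)}-1.$$

The functions $\psi,\psi',\psi''$ vanish for $S\ge2\epsilon$ and are $O(\epsilon^2),O(\epsilon),O(1)$, respectively. So the first two derivatives of $\Phi-\mathrm{id}$ are $O(\epsilon)$ in operator norm, uniformly in $k$. By Taylor's formula, (2) holds for the new manifold with $R=1-O(\epsilon)$. Given $\kappa>\kappa_*$, we fix $\epsilon$ so small that the reach is at least $r/\kappa$.

The distribution $P_0$ is invariant under $t\mapsto-t$ and under orthogonal transformations of $(\omega_2,\dots,\omega_k)$. Thus $\Sigma$ is diagonal, with entries

$$\operatorname{Var}(\sqrt A\,\omega_1),\qquad E[t^2\omega_1^2],\qquad\frac{E[A(1-\omega_1^2)]}{k-1},\qquad\frac{E[S(1-\omega_1^2)]}{k-1}.$$

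Each of the last two occurs $k-1$ times. The third exceeds the fourth and is at most $r^2/(k-1)$.

By (24), the density of $t$ on $[-\sqrt\epsilon,\sqrt\epsilon]$ is bounded below independently of $k$. Also, $\sqrt A\,\omega_1-(A(S)+S+1-r^2)/2\to0$ in mean square, and $A(S)+S$ is not constant on $[0,\epsilon]$. So the first two entries stay bounded away from zero. The first belongs to the vector $(\mathbf e_1,0)$, which is normal at $x_0$. Together with Theorem 1, this proves the following.

**Theorem 2.** *Let $d\ge2k$.*

*(a) For $M_k$ and fixed $r=\kappa<\sqrt3-1$,*

$$\lim_{k\to\infty}\frac{r^2\lambda}k=\Gamma(\kappa),\qquad\liminf_{k\to\infty}\frac{k\sigma_1}{r^2}\ge\frac1{2\Gamma(\kappa)}.$$

*(b) For every $\kappa>\sqrt3-1$ there is $c_0>0$ with the following property. For all large $k$, there are a radius $r$, a manifold $M$ of reach at least $r/\kappa$ and a center $x_0\in M$ such that*

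$$\sigma_2\ge c_0r^2,\qquad\sigma_3=\cdots=\sigma_k=\sigma_{k+1}\le r^2/(k-1),$$

*and a normal vector at $x_0$ is an eigenvector for $\sigma_1$ or $\sigma_2$. In particular $\alpha=\pi/2$.*

It follows that the supremum of $k\sigma_1/r^2$, over all $k$, $d$ and all manifolds of reach at least $r/\kappa$, is finite **if and only if** $\kappa<\sqrt3-1$. For bounded $k$ one uses $\sigma_1\le r^2$. At $\kappa=\kappa_*$ one uses (a) and $\Gamma(\kappa_*)=0$.

The assumption $x_0\in M$ is essential in Theorem 1. If the ball is centered at $(\sqrt{1+r^2}\,\mathbf e_1,0)$ instead, the function (25) is replaced by $(1+2S)(r^2-S)/(1+r^2)$. Its maximum leaves $S=0$ already when $r>1/\sqrt2$, and $\sigma_1$ then stays bounded away from zero.

## 5. *Consequences for Dimension Estimation*

In the model of Oue (1996), one observes independent copies of $X=Y+\varepsilon$, where $Y\sim P_0$ and $\varepsilon$ is independent noise with covariance $\tau^2I$. Note that the neighborhood is imposed on $Y$, not on $X$. The sample eigenvalues $c_1\ge\cdots\ge c_d$ converge almost surely to $\sigma_i+\tau^2$. Consider the estimate

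$$\hat k=\#\{i:c_i-c_d>0.3\,(c_1-c_d)\}.$$

Suppose $r$ is at most one third of the reach. Since $\Gamma(1/3)\gamma(1/3)>0.48$, Theorem 1 shows that, for $k$ above an absolute constant, there is a number $\bar\sigma$ with

$$0.48\,\bar\sigma\le\sigma_k\le\sigma_1\le\bar\sigma,\qquad\sigma_{k+1}\le\bar\sigma/9.$$

The ratio $(\sigma_i-\sigma_d)/(\sigma_1-\sigma_d)$ then exceeds $1/3$ for $i\le k$ and is less than $1/4$ for $i>k$. Hence $\hat k$ is consistent at this fixed radius, for every $d$ and $\tau$. In the examples of Theorem 2(b), on the other hand, no threshold separates the first $k$ population eigenvalues from the rest.

The constant $\sqrt3-1$ is exact for the size of the largest eigenvalue. I do not claim that it is exact for the mere existence of a gap $\sigma_k>\sigma_{k+1}$. Since $\Gamma(0.45)\gamma(0.45)>0.45^2$, the largest $\kappa$ which guarantees such a gap for all large $k$ lies between $0.45$ and $\sqrt3-1$. Finding that value, and the critical radius when $d<2k$, is left for future research.
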